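# Counting the Solution Clusters of 3-COL on Random Regular Graphs

Claude

*Autonomous unpublished manuscript*

This work determines how many solution clusters the 3-coloring problem (3-COL) has on a random regular graph. Two proper colorings lie in the same cluster if one can be turned into the other by recoloring one vertex at a time, staying proper throughout. Kroc, Sabharwal, and Selman (2008; 2010) estimate the number of clusters in two steps. They replace it by an inclusion-exclusion sum $Z_{(-1)}$, and then approximate that sum by a signed form of belief propagation, BP$_{(-1)}$. Their evidence for the second step is experimental. We ask: *on a large random regular graph, is the BP$_{(-1)}$ estimate the true number of clusters?*

We prove that it is, up to a positive random factor whose limiting distribution we compute. The result holds for degrees 3, 4, and 5. For each larger fixed degree there is no 3-coloring with high probability (w.h.p.), by the usual first moment bound. We also compute the true cluster marginals, and find that they differ from the BP$_{(-1)}$ marginals even in the limit.

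Earlier rigorous work concerns mostly other regimes. With $d+1$ colors, a random $d$-regular graph with $d\ge3$ has a single cluster w.h.p. (Feghali, Johnson, and Paulusma 2016; Bonamy, Bousquet, and Perarnau 2018). With many colors and suitably high density, random graphs have exponentially many clusters (Achlioptas and Coja-Oghlan 2008). Moment methods have been applied to encodings of clusters when the clause size is large (Ding, Sly, and Sun 2016). For three colors, attention has gone to whether a solution exists at all. Shi and Wormald (2007) proved this for degree 4. Díaz et al. (2009) obtained it for degree 5, subject to a numerically supported hypothesis, by counting balanced colorings in which every vertex sees both other colors. Each such coloring is a cluster of size one. We count all clusters and need no such hypothesis. We know of no earlier determination of their growth rate for any of these degrees. Erdős–Rényi graphs are not treated here.

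Let $N$ be the number of clusters of a graph $G$. For 3-COL, the inclusion-exclusion sum is

$$Z_{(-1)}:=\sum_{Y}\ \prod_v(-1)^{|Y_v|-1},\tag{1}$$

where $Y$ gives each vertex a nonempty set of colors, with disjoint sets at adjacent vertices. Take the colors to be $\mathbb Z_3$. A coloring $\sigma$ orients each edge, with $v\to u$ when $\sigma(u)=\sigma(v)+1$. We call $\sigma$ **sink-free** if every vertex has an outgoing edge. A vertex is **frozen** in a cluster if it takes only one color there.

**Theorem 1.** *For a connected graph with at least one edge, $Z_{(-1)}$ equals the number of sink-free colorings, and also the number of clusters that have a frozen vertex. For any prescribed vertex $v$, every other cluster contains a coloring whose orientation is acyclic and has $v$ as its only sink.*

Theorem 1 is a preliminary step with known ingredients. It uses the description of 3-recoloring by orientations (Cereceda, van den Heuvel, and Johnson 2011) and the theory of sink reversals (Propp 2002), and it refines the exactness criterion of Kroc et al.

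Now fix $d\in\{3,4,5\}$ and put $k=d-1$. Let $y\in(1,2)$ solve $y^k(2-y)=1$, and set

$$\theta=2-y,\qquad \beta=y-1,\qquad \gamma=\theta^{-1}(6\beta)^{1-d/2}.$$

Then $y^d-1=2\beta/\theta$ and $k\theta<1$.

| $d$ | 3 | 4 | 5 |
|---|---|---|---|
| $y$ | 1.618034 | 1.839287 | 1.927562 |
| $\gamma$ | 1.3595 | 1.2356 | 1.0515 |

The BP$_{(-1)}$ equations for (1) are

$$n_{u\to v}(Y)\ \propto\ (-1)^{|Y|-1}\prod_{u'\sim u,\ u'\ne v}\ \sum_{Y'\cap Y=\emptyset}n_{u'\to u}(Y').$$

On a $d$-regular graph they have a fixed point with value $1$ on singletons, $-\theta$ on pairs, and $0$ on the full set. Its Bethe estimate is

$$Z_{\mathrm{BP}_{(-1)}}=\frac{(3y^d-3)^n}{(6-6\theta)^{dn/2}}=\gamma^n .$$

To state the main result, let $\lambda_0=\theta/y$, let $\lambda_\pm$ be the roots of $y\lambda^2+\lambda+\theta$, and put

$$\kappa_\ell=\frac{k^\ell}{2\ell},\qquad \delta_\ell=\lambda_0^\ell+2\lambda_+^\ell+2\lambda_-^\ell,\qquad c_d=\frac{(1-k\lambda_0)^{-1/2}}{(1-k\lambda_+)(1-k\lambda_-)}.$$

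**Theorem 2.** *Let $d\in\{3,4,5\}$, and let $G$ be a uniformly random simple $d$-regular graph on $n$ vertices, where $n\to\infty$ with $dn$ even. For some $\varepsilon>0$, w.h.p.*

$$Z_{(-1)}\le N\le(1+e^{-\varepsilon n})Z_{(-1)}.$$

*Moreover, $N/\gamma^n$ converges in distribution to*

$$c_d\,e^{-\kappa_1\delta_1-\kappa_2\delta_2}\prod_{\ell\ge3}(1+\delta_\ell)^{X_\ell}e^{-\kappa_\ell\delta_\ell},$$

*where the $X_\ell$ are independent Poisson variables with means $\kappa_\ell$. The limit is almost surely finite and positive.*

For example, the number of clusters of a random cubic graph has order $(\varphi^5/6)^{n/2}$, where $\varphi$ is the golden ratio.

In the inclusion-exclusion reading of BP$_{(-1)}$, the magnitude of the belief in $Y$ estimates the fraction of clusters in which a vertex takes all the colors of $Y$. The fixed point above thus predicts that a fraction $1/(y^d-1)$ of the vertices are unfrozen, and that none takes three colors.

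**Theorem 3.** *Let $G$ be as in Theorem 2, and choose a cluster uniformly at random. The fractions of vertices that take at least two colors, and all three colors, converge in probability to*

$$\frac{1-\theta^d}{y^d-1}\qquad\text{and}\qquad\frac{\theta^d-\theta^{d^2}}{y^d-1},$$

*respectively.*

For cubic graphs these fractions are $0.292$ and $0.017$, against the predicted $0.309$ and $0$.

## Main Idea: One Coloring per Cluster

The plan is to cancel the signs in (1) and apply the second moment method to what remains. The main difficulty is a nonconcave maximization, which the next two sections solve.

A vertex can be recolored exactly when it is a sink or a source. *Raising* a sink adds 1 to its color and reverses its edges. *Lowering* a source is the inverse move. We use three facts.

1. No vertex of a directed cycle can be the first on that cycle to move. So directed cycles are frozen, and are shared by the whole cluster.
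2. In a sequence of raisings, or of lowerings, adjacent vertices alternate. In a connected graph, an infinite such sequence therefore moves every vertex.
3. Distinct sinks are nonadjacent, so their raisings commute. By this diamond property, any two colorings in a cluster can be raised to a common coloring.

*Proof of Theorem 1.* No $Y_v$ in (1) is the full set. If $Y_v=\{a,a+1\}$, then every neighbor has the set $\{a-1\}$, and choosing color $a$ makes $v$ a sink. The terms of (1) thus correspond to pairs $(\sigma,I)$, where $I$ is a set of sinks of $\sigma$, with sign $(-1)^{|I|}$. Summing over $I$ leaves the sink-free colorings.

In a cluster with a directed cycle, raising terminates, and by Fact 3 there is exactly one sink-free coloring. In any other cluster, all orientations are acyclic and have sinks. Raising then continues forever, so no vertex is frozen. Raising only sinks other than $v$ must terminate, and it ends with $v$ as the only sink. ∎

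## An Inequality in Three Variables

Put $f_*=\theta^{2/(d-2)}$ and $S=9f_*$. For $R\ge0$, let $A\ge0$ solve $A+A^k=R$, and set $\pi(R)=A^k$. The function $\pi$ is increasing and convex, since $\pi'=kA^{k-1}/(1+kA^{k-1})$. Define

$$U(R)=\max_{p\ge0}\Big(2pR-p^2-\tfrac{2k}{d}p^{d/k}\Big),\qquad V(f)=\max_{0\le r\le1}\Big(rf-\tfrac kd r^{d/k}\Big).$$

The maximizers are $p=\pi(R)$ and $r=\min(f,1)^k$. Hence $U=\pi(\pi+2A/d)$ and $U'=2\pi$, while $V(f)=f^d/d$ for $f\le1$.

Let $\phi(f)=\frac kd f^{d/k}-V(f)$. Writing $T=f_1+f_2+f_3$, put

$$\psi(f_1,f_2,f_3)=T^2-ST+\sum_{i=1}^3\Big(\phi(f_i)-\tfrac12f_i^2+U(T-f_i)\Big).$$

**Lemma 1.** *For $d\in\{3,4,5\}$, the unique minimizer of $\psi$ on $[0,\infty)^3$ is $(f_*,f_*,f_*)$.*

*Proof.* Define

$$\alpha(F,h)=\phi'(F)+F+4h+4\pi(F+h),$$

so that $\partial_1\psi(F,h,h)=\alpha(F,h)-S$. Since $f_*^{1/k}=y^2f_*$, $f_*^k=\theta^2f_*$, and $\pi(2f_*)=\theta f_*$, we have $\alpha(f_*,f_*)=S$. The claimed minimizer is therefore stationary. Call its value $\psi_*$. We use the following cutoffs $\bar F$.

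| $d$ | $f_*$ | $S$ | $\bar F$ | $\alpha(\bar F,0)$ |
|---|---|---|---|---|
| 3 | 0.1458980 | 1.3131 | 4/9 | 1.3580 |
| 4 | 0.1607132 | 1.4464 | 1/2 | 1.4733 |
| 5 | 0.1737712 | 1.5639 | 9/16 | 1.5784 |

*Locating a minimizer.* We claim that $\alpha(F,0)>S$ for all $F\ge\bar F$. On $[\bar F,1]$, replacing $\pi$ by its tangent at $\bar F$ gives a concave lower bound, which exceeds $S$ at $\bar F$. At $1$ it is at least $11/6$, because $\pi(\bar F)\ge1/16$ and $\pi'(\bar F)\ge1/3$. Beyond $1$, the function $\alpha(F,0)$ increases. This proves the claim. As $\partial_i\psi\ge\alpha(f_i,0)-S$, a minimizer exists and all its coordinates are below $\bar F$.

Order them as $f_1\ge f_2\ge f_3$. For fixed $T$, the summand $\chi(f)=\phi(f)-f^2/2+U(T-f)$ has strictly decreasing second derivative in this range. If $f_2>f_3$, minimality gives $\chi'(f_2)\le\chi'(f_3)$, and so $\chi''(f_1)\le\chi''(f_2)<0$. Moving mass between $f_1$ and $f_2$ would then decrease $\psi$.

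The minimizer is therefore $(F,h,h)$ with $F\ge h$. It is not the origin, where $\partial_1\psi=-S$, so $\alpha(F,h)=S$. Since $\alpha$ is strictly increasing in both variables for $F\le\bar F$, either $F=h=f_*$ or $h<f_*<F$.

Suppose the latter. On $[f_*,\infty)$ the slope of $\phi'$ is at most $y^2/k<3$. Thus $\alpha(F+h,0)\le\alpha(F,h)=S$, and so $F+h<\bar F$.

*Expanding around $f_*$.* Put $x=F-f_*$, $\eta=f_*-h$, and $\Theta(h)=2\phi(h)+U(2h)$. Taylor's formula gives

$$\psi(F,h,h)-\psi_*=(x-2\eta)^2+a(x)\,x^2+b(\eta)\,\eta^2+c(x-\eta)\,(x-\eta)^2,\tag{2}$$

where

$$\begin{aligned}
a(x)&=\int_0^1(1-s)\,\phi''(f_*+sx)\,ds-\tfrac12,\\
b(\eta)&=\int_0^1(1-s)\,\Theta''(f_*-s\eta)\,ds-1,\\
c(\xi)&=4\int_0^1(1-s)\,\pi'(2f_*+s\xi)\,ds.
\end{aligned}$$

For $0\le x\le\bar F-f_*$, $0\le\eta\le f_*$, and $0\le\xi\le\bar F-2f_*$, we claim these lower bounds.

| $d$ | $a(x)$ | $b(\eta)$ | $c(\xi)$ |
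|---|---|---|---|
| 3 | $-0.23$ | $0.38$ | $0.64$ |
| 4 | $-0.21$ | $0.45$ | $0.415$ |
| 5 | $-0.08-0.434x$ | $0.074+3.05\eta$ | $0.261+0.589\xi$ |

The function $a$ decreases, and $a(\bar F-f_*)$ is $-0.2255$, $-0.2082$, $-0.2479$ in the three cases. For $d=5$, the function $-\phi'''(f)=\frac3{16}f^{-7/4}+12f^2$ is smallest at $f^{15/4}=7/512$, where it exceeds $2.605$. Hence $a'\le-0.434$, and the first column follows.

The function $c$ increases, and $c(0)=2\pi'(2f_*)$ is $0.6414$, $0.4154$, $0.2614$. For $d=5$, the function $\pi''=12A^2/(1+4A^3)^3$ increases until $A^3=1/14$ and then decreases. Its values at $R=2f_*$ and $R=\bar F$ are $0.8845$ and $8/9$. Hence $c'\ge0.589$, and the third column follows.

For $d=3,4$ we use $b+1\ge\min_{0<h\le f_*}\big(\phi''(h)+4\pi'(2h)\big)$. For $h\le0.1$ this expression is at least $\phi''(0.1)$, which is $1.381$ or $1.517$. For $h\ge0.1$ it is at least $\phi''(f_*)+4\pi'(0.2)$, which is $2.036$ or $1.4516$.

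For $d=5$ we have $\Theta''''\ge0$ on $(0,f_*]$, since both $\phi'''(h)$ and $\pi''(2h)$ increase there. So $b$ is convex, and lies above its tangent at $\eta_0=f_*-0.035$. The values

$$\Theta(f_*)=0.1812930,\quad\Theta'(f_*)=1.3398188,\quad\Theta(0.035)=0.0242224,\quad\Theta'(0.035)=0.8651544$$

give $b(\eta_0)=0.4985\ldots$ and $b'(\eta_0)=3.051\ldots$. This completes the second column.

*Positivity.* If $x<\eta$, then (2) is positive because $(x-2\eta)^2>x^2$, $a>-1$, and $b,c\ge0$. Otherwise write $x=(2+\tau)\eta$ with $\tau\ge-1$. Then (2), divided by $\eta^2$, is at least

$$\begin{array}{ll}
1.41\tau^2+0.36\tau+0.1&(d=3),\\
1.205\tau^2-0.01\tau+0.025&(d=4),\\
1.181\tau^2+0.202\tau+0.015+\eta\,(0.167-3.441\tau-0.837\tau^2+0.155\tau^3)&(d=5).
\end{array}$$

The first two have negative discriminant. The third is affine in $\eta\in[0,0.174]$. At $\eta=0$ it has negative discriminant. At $\eta=0.174$, using $\tau^3\ge-\tau^2$, it is at least $\tau^2-0.4|\tau|+0.044>0$. So (2) is positive, which contradicts minimality. ∎

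## Pairs of Sink-Free Colorings

We describe $j$ colorings at once, for $j\in\{1,2\}$. Give each half-edge a **label** $e=(z,s)\in\mathbb Z_3^j\times\{\pm1\}^j$. Here $z$ is the color of its vertex and $z+s$ is the color at the other end. The other half of the edge then has label $\bar e=(z+s,-s)$.

A **star** is an ordered $d$-tuple of labels with a common color, in which each of the $j$ sign coordinates takes the value $+1$ at least once. A distribution $\nu$ on labels is **symmetric** if $\nu(e)=\nu(\bar e)$. With $H$ denoting entropy, let

$$\Phi_j(\nu)=\max_P H(P)-\tfrac d2H(\nu),$$

where $P$ ranges over distributions on stars with average label frequencies $\nu$. If there is no such $P$, the value is $-\infty$.

**Lemma 2.** *For $d\in\{3,4,5\}$, $j\in\{1,2\}$, and symmetric $\nu$, we have $\Phi_j(\nu)\le j\log\gamma$, with equality only for uniform $\nu$.*

Achlioptas and Naor (2005) bound the second moment for ordinary colorings by treating the rows of an overlap matrix separately. Here we first choose dual weights that make a similar splitting possible.

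*Proof.* Taking $P$ exchangeable and passing to $P\otimes P$ shows that $2\Phi_1(\nu)\le\Phi_2(\nu\otimes\nu)$. So we may assume $j=2$. For weights $w\ge0$ on the 36 labels, put

$$\begin{aligned}
g_z&=\textstyle\sum_sw(z,s),& A_z&=w(z,-+)+w(z,--),\\
C_z&=w(z,--),& B_z&=w(z,+-)+w(z,--).
\end{aligned}$$

Weight each star by the product of the weights of its labels. The total weight is

$$\mathcal F=\sum_z\big(g_z^d-A_z^d-B_z^d+C_z^d\big).$$

Define $f_z=g_z^k$ and $r_z=C_z^k$. Define $p_z=\pi(R_z)$ and $q_z=\pi(R'_z)$, where

$$R_z=f_{z+(-1,-1)}+f_{z+(-1,1)},\qquad R'_z=f_{z+(-1,-1)}+f_{z+(1,-1)}.$$

Finally, define the messages

$$\begin{aligned}
m(z,++)&=f_z,& m(z,-+)&=f_z-p_z,\\
m(z,+-)&=f_z-q_z,& m(z,--)&=f_z-p_z-q_z+r_z.
\end{aligned}$$

*Choosing the weights.* We claim that there are $w\ge0$ and $t\ge0$ such that $\sum_zf_z=S$ and, for every $e$,

$$w(e)w(\bar e)=t\nu(e),\qquad w(e)m(e)=w(\bar e)m(\bar e),\tag{3}$$

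$$\big(w(e)-m(\bar e)\big)\big(w(\bar e)-m(e)\big)\ge0.\tag{4}$$

By compactness it suffices to treat $\nu>0$. Set

$$D_e=\frac{w(e)w(\bar e)}{\nu(e)}+w(e)m(e)-w(\bar e)m(\bar e).$$

Identify $\{w\ge0:\sum_zf_z=S\}$ radially with the standard simplex. Apply Brouwer's theorem to the map that subtracts $D$ and projects back to the nearest point of the simplex. At a fixed point there is a real $t$ such that $D_e\ge t$ for all $e$, with equality whenever $w(e)>0$.

Suppose some $w(e)$ vanishes. Then $2t\le D_e+D_{\bar e}=0$. Every label $e'$ of positive weight must now have $w(\bar e')=0$, since otherwise $2t=D_{e'}+D_{\bar e'}>0$. It follows that $m(e')\le0$.

Take $z$ maximizing $f_z$. Since $\pi(R)<R/2$ for $0<R<2$, and $S<2$, we have $p_z,q_z<f_z$. The first three messages at $z$ are thus positive, so all the weight at $z$ is on $(z,--)$. But then $r_z=f_z$ and $m(z,--)>0$, a contradiction.

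Hence $w>0$, and $D_e=D_{\bar e}=t$ gives (3). The left side of (4), multiplied by $w(e)w(\bar e)$, is then a square. This proves the claim.

*Splitting into rows and columns.* Young's inequality gives $A_z^d/d\ge p_zA_z-\frac kdp_z^{d/k}$, and likewise for $B_z$ and $q_z$. For the pairs $(g_z,f_z)$ and $(C_z,r_z)$ it is an equality. Therefore

$$\frac{\mathcal F}d\le\sum_ew(e)m(e)-\frac kd\sum_z\big(f_z^{d/k}-p_z^{d/k}-q_z^{d/k}+r_z^{d/k}\big).$$

Combining this with the sum of (4) over $e$ yields

$$\frac t2-\frac{\mathcal F}d\ \ge\ \frac kd\sum_z\big(f_z^{d/k}-p_z^{d/k}-q_z^{d/k}+r_z^{d/k}\big)-\frac12\sum_em(e)m(\bar e).\tag{5}$$

With $E=\sum_{z,s}f_zf_{z+s}$, the last sum expands as

$$\frac12\sum_em(e)m(\bar e)=\frac E2+\sum_z\big(r_zf_{z-(1,1)}+p_zq_{z+(-1,1)}-p_zR_z-q_zR'_z\big).$$

Bound each product $pq$ by $(p^2+q^2)/2$. For $f'=f_{z-(1,1)}$, we also have $r_zf'-\frac kdr_z^{d/k}\le V(f')$. Indeed, if $f'\le1$, then $V(f')$ is the maximum over all $r\ge0$. If $f'>1$, then $r_z\le f_z\le S-f'<1$. So the right side of (5) is at least

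$$\sum_z\phi(f_z)-\frac E2+\frac12\sum_z\big(U(R_z)+U(R'_z)\big).$$

View $f$ as a $3\times3$ matrix, and call its rows and columns *lines*. Then $E=S^2+\sum_zf_z^2-\sum_{\rm lines}T^2$, where $T$ denotes the sum of a line. The numbers $R_z$ and $R'_z$ run once over the sums of two entries in a common line. By Lemma 1,

$$\frac t2-\frac{\mathcal F}d\ \ge\ \frac{S^2}2+\frac12\sum_{\rm lines}\psi\ \ge\ \frac{S^2}2+3\psi_*.\tag{6}$$

Now consider $w_*(z,s)=f_*\beta^{\#_+(s)}$, where $\#_+$ counts plus signs. For these weights $f_z=f_*$ and $m(\bar e)=w_*(e)$, and every inequality above is an equality. Also $t=\mathcal F=t_*:=(6\beta f_*)^2$. The right side of (6) therefore equals $(\frac12-\frac1d)t_*$. Returning to $w$, we obtain $t>0$ and

$$t\ \ge\ \tfrac2d\mathcal F+\big(1-\tfrac2d\big)t_*\ \ge\ \mathcal F^{2/d}\,t_*^{1-2/d}.$$

*Bounding the entropy.* Gibbs' inequality gives $H(P)+d\sum_e\nu(e)\log w(e)\le\log\mathcal F$. By (3) and symmetry, $\sum_e\nu(e)\log w(e)=\frac12(\log t-H(\nu))$. Hence

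$$\Phi_2(\nu)\le\log\big(\mathcal F\,t^{-d/2}\big)\le\log t_*^{1-d/2}=2\log\gamma.$$

Equality forces $f_z=f_*$ and $r_z=f_*^k$ for all $z$, so $m(\bar e)=w_*(e)$. It also forces equality in (4). Together with (3), this gives $w=w_*$, so $\nu$ is uniform. ∎

## The Number of Clusters

We prove Theorem 2 in the configuration model, in which $dn$ half-edges are matched uniformly at random. Conditioned on being simple, an event with probability bounded away from zero, the graph is uniform. It is connected w.h.p. (see Wormald 1999). Let $Z$ be the number of sink-free colorings.

*The first two moments.* For $j=1$, let $\mu$ give each star probability $\beta^{\#_+}/(3y^d-3)$. For $j=2$, take two independent copies. Each label of a $\mu$-random star is uniform, because $\beta y^k/(y^d-1)=1/2$.

Every sequence of $n$ stars with symmetric label counts $K$ has probability $\gamma^{-jn}6^{-jdn/2}$. Counting the matchings consistent with its labels gives

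$$\frac{\mathbb E Z^j}{\gamma^{jn}}=\sum_{K\text{ symmetric}}\Pr\nolimits_\mu(\text{label counts}=K)\ \frac{6^{jdn/2}\prod_{\{e,\bar e\}}K_e!}{(dn-1)!!}.\tag{7}$$

The term $K=dn\nu$ is at most $n^{O(1)}\exp\big(n(\Phi_j(\nu)-j\log\gamma)\big)$. For uniform $\nu$, the unique entropy maximizer is $P=\mu$. By Lemma 2, star frequencies outside any fixed neighborhood of $\mu$ therefore contribute an exponentially small amount.

We evaluate the rest by Laplace's method, as in Mori and Tanaka (2012). It is convenient to compare (7) with the same sum for $dn$ independent uniform labels. That sum equals exactly 1.

Let $Q(e,e')$ be the probability under $\mu$ that the second label is $e'$, given that the first is $e$. Let $J$ be the permutation matrix of $e\mapsto\bar e$, and let $\Pi=(I+J)/2$. Put $\bar K=dn/6^j$ and $\xi=(K-\bar K)/\sqrt{\bar K}$. On the space of vectors with sum zero, $\xi$ has covariance $\Sigma=I+kQ$. In the comparison sum the covariance is $I$. In both sums the factorials contribute $\exp(|\xi|^2/4)$.

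We must also account for the lattice in the local limit theorem. By changing one label, or the color, of an all-plus star, we see that differences of count vectors generate exactly the integer vectors of sum zero whose total on each color is divisible by $d$. So $\Sigma$ is nonsingular, and point probabilities gain a factor $d^{3^j-1}$.

On the other hand, symmetric integer vectors realize every sum-zero integer vector of color totals. This holds because the graph joining $z$ to each $z+s$ is connected and not bipartite. The admissible $K$ thus have density $d^{-(3^j-1)}$ among the symmetric ones, and the two factors cancel.

The Gaussian exponent is $-\frac14\xi^{\mathsf T}(2\Sigma^{-1}-I)\xi$ on the range of $\Pi$. It is nonpositive by Lemma 2. Provided it is nondegenerate, (7) tends to $\Delta_j^{-1/2}$, where

$$\Delta_j=\det\Sigma\cdot\det\big(I+2(\Sigma^{-1}-I)\Pi\big)=\det(I-kQJ).$$

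All determinants here are taken on the sum-zero space.

For $j=1$, write $M=QJ$. The matrix $Q$ keeps the color, and flips the sign with probability $1/y$. On the Fourier mode of a cube root of unity $\omega$, the matrix $M$ acts as a $2\times2$ matrix with trace $(\omega+\bar\omega)/y$ and determinant $\theta/y$. Its eigenvalues are therefore $1$ and

$$\lambda_0,\ \lambda_+,\ \lambda_+,\ \lambda_-,\ \lambda_-.$$

Over these five, the largest value of $k|\lambda|^2$ is $0.472$, $0.262$, $0.746$ for $d=3,4,5$. Also $k\lambda_0<1$, and $\lambda_\pm$ have negative real part. For $j=2$, the matrix $QJ$ is $M\otimes M$. So both determinants are nonzero, and

$$\mathbb EZ\sim c_d\gamma^n,\qquad\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\to\prod_{\lambda,\lambda'}(1-k\lambda\lambda')^{-1/2}=\exp\sum_{\ell\ge1}\kappa_\ell\delta_\ell^2<\infty,\tag{8}$$

where $\lambda$ and $\lambda'$ run over the five eigenvalues.

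Let $Z_v$ be the number of colorings whose only sink is a given vertex $v$. The same computation applies with the labels at $v$ fixed to one of three all-minus tuples, each of weight $1/(3y^d-3)$. This shifts the remaining counts by $O(1)$ and preserves the divisibility conditions. Hence

$$\mathbb EZ_v\sim\frac{\mathbb EZ}{y^d-1}.\tag{9}$$

*Short cycles.* The numbers of $\ell$-cycles converge jointly to independent Poisson variables $X_\ell$ with means $\kappa_\ell$ (Wormald 1999). We use the small subgraph conditioning theorem in the following form (Janson 1995). Suppose that, under the law weighted by $Z$, the joint factorial moments of the cycle counts converge to those of independent Poisson variables with means $\kappa_\ell(1+\delta_\ell)$. Suppose also that the second limit in (8) holds. Then, in distribution and jointly with the cycle counts,

$$Z/\mathbb EZ\ \to\ \prod_{\ell\ge1}(1+\delta_\ell)^{X_\ell}e^{-\kappa_\ell\delta_\ell}.$$

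The limit is almost surely finite. It is almost surely positive unless $X_\ell>0$ for some $\ell$ with $\delta_\ell=-1$.

The weighted law comes from the **planted model**, a uniformly random pair of a matching and a sink-free coloring. In this model the star frequencies are close to $\mu$ except with exponentially small probability. Given the stars, the matching is uniform among the consistent ones.

There are $(1+o(1))\,dkn\,Q(e,e')/6$ ordered pairs of half-edges at a common vertex with labels $(e,e')$. Each prescribed consistent edge appears with probability $(1+o(1))\,6/(dn)$. So the expected number of $\ell$-cycles tends to

$$\kappa_\ell\operatorname{tr}M^\ell=\kappa_\ell(1+\delta_\ell).$$

This count factorizes over disjoint cycles. Overlapping cycles have more edges than vertices and contribute $o(1)$. This verifies the factorial moment condition.

We have $\operatorname{tr}M^\ell>0$ for $\ell\ge2$, because a triangle has closed walks of all these lengths. Conditioning on the absence of loops and double edges therefore gives the limit law of Theorem 2, including positivity, for $Z/\gamma^n$.

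*The clusters that $Z_{(-1)}$ misses.* By Theorem 1, for connected $G$ we have $Z=Z_{(-1)}\le N$, and $N-Z$ is at most the number of acyclic colorings counted by $Z_v$. We show that their expected number is exponentially smaller than $\gamma^n$. As before, it suffices to consider labelings whose star frequencies are within a small $\epsilon$ of $\mu$.

Fix such a labeling and expose a uniform consistent matching as follows. Initially only $v$ is active. At each step, reveal the partner of an unmatched incoming half-edge at an active vertex. A vertex becomes active when all its outgoing half-edges have been matched.

If this process stops before all edges are revealed, then every inactive vertex points to another inactive vertex, and there is a directed cycle. So acyclicity requires the process to survive for $\epsilon n$ steps.

Under $\mu$, the fraction of outgoing half-edges of each color that belong to vertices of outdegree one is $y^{-k}=\theta$. Each of the first $\epsilon n$ steps thus activates a vertex with conditional probability at most $\theta+O(\epsilon)$. Each step uses up one incoming half-edge, and each activation supplies at most $k$. Since $k\theta<1$, a Chernoff bound shows that survival is exponentially unlikely for small $\epsilon$.

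By (9) and Markov's inequality, $N-Z\le e^{-2\varepsilon n}\gamma^n$ w.h.p. for some $\varepsilon>0$. As $Z/\gamma^n$ has a positive limit in distribution, Theorem 2 follows. ∎

## Cluster Marginals

We now prove Theorem 3. For a sink-free coloring $\sigma$, let $L(v)$ be the largest number of times that $v$ moves in a sequence of lowerings from $\sigma$. This is finite, since every component has a directed cycle. By Fact 3, lowerings reach the whole cluster. So $v$ takes exactly $\min(3,1+L(v))$ colors in it.

*An upper bound on the mean.* For $1\le i\le L(v)$, perform lowerings until $v$ has moved $i$ times. Then raise sinks other than $v$ for as long as possible.

The final coloring determines the net number of moves at every vertex. Indeed, this number is zero on directed cycles, and its difference across an edge is determined by whether that edge has been reversed. The $L(v)$ resulting colorings are therefore distinct and differ from $\sigma$. Since $\sigma$ is the only sink-free coloring in its cluster, each of them has $v$ as its only sink.

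Summing over $\sigma$ gives $\sum_\sigma L(v)\le Z_v$. By (9), in the planted model,

$$\limsup_{n\to\infty}\ \mathbb E\,\frac1n\sum_vL(v)\le\frac1{y^d-1}.\tag{10}$$

*Matching lower bounds.* Let $W_i$ be the set of vertices reachable from $v$ by a path that traverses fewer than $i$ edges forward and any number backward. Every edge leaving $W_i$ points outward.

If $W_i$ induces a tree, we can lower its vertices in topological order. The net effect is to reverse only the edges leaving $W_i$. We can then do the same with $W_{i-1},\dots,W_1$, so $L(v)\ge i$.

In the planted model, expose bounded neighborhoods of two random vertices. They are w.h.p. disjoint trees, and they are asymptotically independent. Neighborhood frequencies therefore converge in probability to those of a random infinite tree. Its root star has law $\mu$, and each later star has law $\mu$ conditioned on the edge to its parent.

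Consider a branch at the root of this tree. Let $a_i$ be the probability that it meets $W_i$ in a finite set, given that its first edge points toward the root. Let $b_i$ be the same probability when that edge points away. Then $b_1=1$, and

$$a_i=\theta(a_i+\beta b_i)^k,\qquad b_{i+1}=\frac{(a_i+\beta b_i)^k-a_i^k}{y^k-1}.$$

As usual for extinction probabilities, $a_i$ is the least nonnegative solution of its equation.

Put $a_0=1$. Since $y^k-1=\beta/\theta$, we get $\beta b_i=a_{i-1}-\theta a_{i-1}^k$ for all $i\ge1$. Thus $\theta a_{i-1}^k$ solves the equation for $a_i$. It is the least solution, because the right side is convex and has slope at most $k\theta<1$ there. So

$$a_i=\theta a_{i-1}^k,\qquad a_i+\beta b_i=a_{i-1}.$$

It follows that $W_i$ is finite with probability

$$\rho_i=\frac{(a_i+\beta b_i)^d-a_i^d}{y^d-1}=\frac{a_{i-1}^d-a_i^d}{y^d-1}.$$

For each $i$, the fraction of vertices with $L(v)\ge i$ is therefore w.h.p. at least $\rho_i-o(1)$. The $\rho_i$ telescope to $1/(y^d-1)$, which is the upper bound (10). So each of these fractions converges in probability to $\rho_i$. Since $a_1=\theta$ and $a_2=\theta^d$, the numbers $\rho_1$ and $\rho_2$ are those in Theorem 3.

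Finally, an event of planted probability $o(1)$ holds for an expected $o(\gamma^n)$ sink-free colorings. By Theorem 2, these represent w.h.p. a vanishing fraction of the clusters of $G$. The clusters with no sink-free coloring also form a vanishing fraction. This proves Theorem 3. ∎

The proof shows what the BP$_{(-1)}$ marginal measures. Its value $1/(y^d-1)$ is the limiting mean of $L(v)$, while the true marginal is the probability that $L(v)\ge1$. The gap comes from vertices that take three colors in a cluster. This is the *simultaneous valuation* issue identified by Kroc et al.

## References

Achlioptas, D., and Coja-Oghlan, A. 2008. Algorithmic barriers from phase transitions. In *49th FOCS*.

Achlioptas, D., and Naor, A. 2005. The two possible values of the chromatic number of a random graph. *Annals of Mathematics* 162.

Bonamy, M.; Bousquet, N.; and Perarnau, G. 2018. Frozen $(\Delta+1)$-colourings of bounded degree graphs. arXiv:1811.12650.

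Cereceda, L.; van den Heuvel, J.; and Johnson, M. 2011. Finding paths between 3-colorings. *J. Graph Theory* 67.

Díaz, J.; Kaporis, A.; Kemkes, G.; Kirousis, L.; Pérez, X.; and Wormald, N. 2009. On the chromatic number of a random 5-regular graph. *J. Graph Theory* 61.

Ding, J.; Sly, A.; and Sun, N. 2016. Satisfiability threshold for random regular NAE-SAT. *Communications in Mathematical Physics* 341.

Feghali, C.; Johnson, M.; and Paulusma, D. 2016. A reconfigurations analogue of Brooks' theorem and its consequences. *J. Graph Theory* 83.

Janson, S. 1995. Random regular graphs: asymptotic distributions and contiguity. *Combinatorics, Probability and Computing* 4.

Kroc, L.; Sabharwal, A.; and Selman, B. 2008. Counting solution clusters in graph coloring problems using belief propagation. In *22nd NIPS*.

Kroc, L.; Sabharwal, A.; and Selman, B. 2010. Approximate inference for clusters in solution spaces. Extended abstract, *AAAI Workshops*.

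Mori, R., and Tanaka, T. 2012. Central approximation in statistical physics and information theory. arXiv:1202.0655.

Propp, J. 2002. Lattice structure for orientations of graphs. arXiv:math/0209005.

Shi, L., and Wormald, N. 2007. Colouring random 4-regular graphs. *Combinatorics, Probability and Computing* 16.

Wormald, N. 1999. Models of random regular graphs. In *Surveys in Combinatorics*. Cambridge University Press.
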